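# A Short Analysis of Uncertainty-Aware Reward-Free Exploration with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm GFA-RFE of Zhang, Zhang, Zhou and Gu (2024) explores for $K$ episodes without rewards and then plans for any reward function. Their main theorem bounds its sub-optimality, to leading order, by $\tilde O\big(H\sqrt{\log N_{\mathcal F}(\epsilon)\dim(\mathcal F)/K}\big)$, where $N_{\mathcal F}(\epsilon)$ and $\dim(\mathcal F)$ are the covering number and generalized eluder dimension of the function class. The original proof uses seventeen lemmas. We give a self-contained proof with three short ones: a least-squares bound shared by both phases, a pointwise comparison of planning with exploration, and an estimate within a single episode. It needs no Bernstein-type inequality, truncated optimal value function or total variance bound. We also make explicit an $O(1/K)$ term that the original statement suppresses, and show that the leading term alone is not a valid bound for all $K$.

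## 1 Introduction

In reward-free exploration (Jin et al., 2020), an agent collects data without seeing a reward and must afterwards return a good policy for whichever reward it is given. Zhang et al. (2024) proposed GFA-RFE for this problem under general function approximation. It uses an uncertainty estimate as an intrinsic reward and fits value functions by weighted regression.

Its analysis is much longer than the algorithm suggests. The two phases have separate concentration arguments, one of which is interleaved with an induction on variances. The phases are linked through truncated optimal value functions. Finally, the sum of the bonuses and the sum of the estimated variances are each bounded in terms of the other. This raises a question:

> *How much of this machinery does the guarantee need?*

We show that all three parts can be removed. Our contributions are the following.

- We prove the main theorem of Zhang et al. (2024), with explicit constants and simultaneously for all rewards (Theorem 5.1 and Corollary 5.2). The planning error is dominated by the exploration value of *every* episode, so it is enough to find one episode in which little is learned. The whole proof is in Appendices A and B, and it quotes only Hoeffding's lemma and Ville's inequality.
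- We settle two points that the original statement leaves implicit. First, the intrinsic reward must lie in $[0,1]$ for completeness to apply. We ensure this by clipping or, with the algorithm unchanged, by the choice of regularization (Proposition 5.3). Second, our bound displays the lower-order term that the original proof absorbs, and some such term is necessary (Proposition 5.4).
- Our least-squares bound uses the fact that the original completeness assumption ranges over all rewards. As a separate extension, we obtain the same bound for a variant of the algorithm under a weaker assumption, of the kind satisfied by linear MDPs (Theorem 5.5).

**Notation.** Let $[n]=\{1,\dots,n\}$. Inequalities between functions are pointwise. The symbol $\tilde O$ hides the constants $C$ and $L$ defined below, and factors polylogarithmic in $H$, $K$, $1/\delta$, $1/\epsilon$ and the confidence radii.

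## 2 Related Work

**Reinforcement learning with general function approximation.** The supermartingale analysis of least squares in Lemma A.1 follows Russo and Van Roy (2013). The generalized eluder dimension is due to Agarwal et al. (2023). The weights of GFA-RFE come from Zhao et al. (2024), whose bound on the sum of bonuses is imported by the original proof. Our case analysis in Lemma A.3 is a one-step counterpart of that bound.

**Reward-free exploration.** Bonuses serve as intrinsic rewards in Wang et al. (2020) and Kong et al. (2021). Hu et al. (2023) add variance-aware weights, and truncated optimal values appear in X. Chen et al. (2022). The arguments closest to ours are tabular. Kaufmann et al. (2021), building on Fiechter (1994), dominate estimation errors by a clipped exploration index through backward induction. Wu et al. (2021) similarly relate planning error to exploration values. Lemma A.2 adapts this idea.

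Absorbing a $1/H$ fraction of the value at each stage is a device of Azar et al. (2017) and Ménard et al. (2021). Our passage from realized to expected uncertainty is the pseudo-count argument of Dann et al. (2017). What is new here is that these tools suffice for GFA-RFE, because its estimated variance is bounded by a multiple of the very value being estimated. Table 1 compares our proof with the only earlier one that we know.

*Table 1: The two proofs. Lemma numbers in the middle column are those of Zhang et al. (2024).*

| Step | Zhang et al. (2024) | This paper |
|---|---|---|
| Concentration | Hoeffding, Freedman and a variance induction (A.2–A.6, B.1, B.2, C.1) | One Hoeffding bound (Lemma A.1) |
| Linking the phases | Truncated optimal values (A.7, A.9, A.10, B.6) | Direct induction (Lemma A.2) |
| Exploration value | Coupled sums of bonuses and variances (A.8, B.3–B.5, C.2) | One episode (Lemma A.3) |

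## 3 Problem Setup

### 3.1 Time-Inhomogeneous Episodic MDPs

An MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, transition kernels $\mathbb P_h$ and initial distribution $\mu$. Write $\mathcal Z=\mathcal S\times\mathcal A$ and $\mathbb P_hV(z)=\mathbb E_{s'\sim\mathbb P_h(\cdot|z)}V(s')$.

A reward $r=\{r_h:\mathcal Z\to[0,1]\}_{h\in[H]}$ is *admissible* if its total along every trajectory is at most $1$. Its value functions $V_h^\pi,Q_h^\pi,V_h^*,Q_h^*$ then lie in $[0,1]$. All value functions vanish at stage $H+1$.

### 3.2 Reward-free Exploration

The agent first plays $K$ episodes without rewards, each starting from a fresh draw from $\mu$. It then receives an admissible $r$ and outputs a policy $\pi$ with no further interaction. Its sub-optimality is
$$\mathrm{Gap}(r)=\mathbb E_{s\sim\mu}\big[V_1^*(s;r)-V_1^\pi(s;r)\big].$$

### 3.3 General Function Approximation

Each $\mathcal F_h$ is a class of functions $\mathcal Z\to[0,L]$, where $L\ge1$ is a constant.

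**Assumption 3.1** (Completeness). For all $h$, all $r:\mathcal Z\to[0,1]$ and all $V:\mathcal S\to[0,1]$, we have $r+\mathbb P_hV\in\mathcal F_h$.

This is the first half of Assumption 3.3 of Zhang et al. (2024). We do not need its second-moment half.

**Definition 3.2** (Generalized eluder dimension and bonus oracle). Fix $\lambda>0$. Given points $z_{i,h}\in\mathcal Z$ and weights $w_{i,h}>0$, set
$$\|g\|_{k,h}^2=\sum_{i<k}w_{i,h}\,g(z_{i,h})^2,\qquad D_{k,h}(z)=\sup_{g\in\mathcal F_h-\mathcal F_h}\frac{|g(z)|}{\sqrt{\lambda+\|g\|_{k,h}^2}}.\tag{1}$$
Note that $D_{k,h}$ is nonincreasing in $k$. Put
$$u_{k,h}=\min\{1,\;w_{k,h}D_{k,h}(z_{k,h})^2\}.$$
Then $\dim_{\alpha,K}(\mathcal F_h)$ is the supremum of $\sum_{k\le K}u_{k,h}$ over all points and all weights at most $\alpha^{-2}$, and $\dim_{\alpha,K}(\mathcal F)$ is its average over $h$. The bonus oracle returns a function $\overline D_{k,h}$ with $D_{k,h}\le\overline D_{k,h}\le CD_{k,h}$, where $C\ge1$ is a constant.

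**Definition 3.3** (Covering numbers). Let $N_{\mathcal F}(\epsilon)$ be the maximum over $h$ of the least size of a sup-norm $\epsilon$-cover of $\mathcal F_h$ by its own members. Define $N_{\mathcal B}$ likewise for the class $\mathcal B$ of oracle outputs. For the optimistic value functions $\max_a\min\{1,f+\beta b\}$ with confidence radius $\beta$, we follow Zhang et al. (2024, Lemma A.5) and put $N_{\mathcal V}(\epsilon)=N_{\mathcal F}(\epsilon/2)\,N_{\mathcal B}(\epsilon/2\beta)$. These numbers are assumed finite.

**Remark 3.4.** Assumption 3.1 is strong: taking $V=0$ shows that $\mathcal F_h$ contains every function $\mathcal Z\to[0,1]$. This has two consequences.

(a) For $\epsilon<1/2$ we have $N_{\mathcal F}(\epsilon)\ge2^{|\mathcal Z|}$, so $\mathcal Z$ is finite. Any class of functions $\mathcal Z\to[0,M]$ has a $\nu$-cover of size at most $\lceil M/\nu\rceil^{|\mathcal Z|}$, and oracle outputs are at most $CL/\sqrt\lambda$. Hence, for $\lambda\ge1$, both $\log N_{\mathcal V}(\epsilon)$ and $\log N_{\mathcal F}(1/K)$ are $\tilde O(\log N_{\mathcal F}(\epsilon))$.

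(b) Let $W_{k,h}(z)=\sum_{i<k}w_{i,h}\mathbf 1\{z_{i,h}=z\}$. Taking $g$ to be the indicator of $z$ in (1) gives
$$D_{k,h}(z)^2\ge\frac1{\lambda+W_{k,h}(z)}.\tag{2}$$
Repeating one point with weight $H$ then shows that $\dim_{\alpha,K}(\mathcal F)\ge1/2$ when $\alpha=1/\sqrt H$ and $HK\ge\lambda$.

## 4 Algorithm

We recall GFA-RFE. Let $z_{i,h}=(s_h^i,a_h^i)$ be the pair visited at stage $h$ of episode $i$. Both phases use the regression
$$\mathrm{Fit}_{k,h}(r,V)\in\operatorname*{argmin}_{f\in\mathcal F_h}\sum_{i<k}w_{i,h}\big(f(z_{i,h})-r(z_{i,h})-V(s_{h+1}^i)\big)^2.$$

### 4.1 Exploration Phase

In episode $k$, the algorithm computes, for $h=H,\dots,1$,
$$r_{k,h}=\min\{\beta^E\overline D_{k,h},1\},\qquad \hat f_{k,h}=\mathrm{Fit}_{k,h}(r_{k,h},V_{k,h+1}),$$
$$Q_{k,h}=\min\{\hat f_{k,h}+2\beta^E\overline D_{k,h},1\},\qquad V_{k,h}=\max_aQ_{k,h}(\cdot,a).$$
It plays greedily with respect to $Q_{k,h}$ and gives the new samples the weights $w_{k,h}=\bar\sigma_{k,h}^{-2}$, where
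$$\bar\sigma_{k,h}^2=\max\Big\{\alpha^2,\;\;4\gamma^2\min\{\hat f_{k,h}(z_{k,h}),1\},\;\;\gamma^2\,\overline D_{k,h}(z_{k,h})\Big\}.\tag{3}$$
The original weights correspond to $\gamma^2=\log N_{\mathcal V}(\epsilon)$.

### 4.2 Planning Phase

Given $r$, the algorithm computes, for $h=H,\dots,1$,
$$\hat Q_h=\min\big\{\mathrm{Fit}_{K+1,h}(r_h,\hat V_{h+1})+\beta^P\overline D_{K+1,h},\,1\big\},\qquad \hat V_h=\max_a\hat Q_h(\cdot,a),$$
and returns the greedy policy $\pi$.

**Remark 4.1.** The original pseudocode does not clip $r_{k,h}$, although its analysis applies completeness to this reward. Some provision is needed, since $\beta^E\overline D_{1,h}\ge\beta^E/\sqrt\lambda$ can exceed $L$. Clipping works for every $\lambda$. Proposition 5.3 treats the pseudocode exactly as printed.

## 5 Theoretical Results

Throughout, $\alpha=1/\sqrt H$, $\gamma\ge1/2$ and $\delta\in(0,1)$. Assumption 3.1 is in force except in Theorem 5.5. Define
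$$\rho^2=2H\log\frac{2HN_{\mathcal F}(1/K)^3}{\delta}+20LH,\qquad d_\delta=\dim_{\alpha,K}(\mathcal F)+\log\frac2\delta.$$

**Theorem 5.1.** Let $\beta^E\ge\beta^P\ge\sqrt{\lambda+\rho^2}$. With probability at least $1-\delta$, every admissible reward $r$ satisfies
$$\mathrm{Gap}(r)\le12C^2\beta^E\sqrt{\frac{Hd_\delta}{K}}+128C^3\,\frac{H^2(\beta^E)^2\gamma^2d_\delta}{K}.\tag{4}$$

The original parameters give Theorem 5.1 and Corollary 5.2 of Zhang et al. (2024).

**Corollary 5.2.** Let $\epsilon\in(0,1/2)$, $\lambda\in[1,H]$ and $\gamma=\sqrt{\log N_{\mathcal V}(\epsilon)}$, and write $d=\dim_{\alpha,K}(\mathcal F)$. Theorem 5.1 admits radii $\beta^E=\tilde O(\sqrt{H\log N_{\mathcal V}(\epsilon)})$ and $\beta^P=\tilde O(\sqrt{H\log N_{\mathcal F}(\epsilon)})$. For any such radii, with probability at least $1-\delta$, every admissible $r$ satisfies
$$\mathrm{Gap}(r)=\tilde O\left(H\sqrt{\frac{d\log N_{\mathcal F}(\epsilon)}{K}}+\frac{H^3d\log N_{\mathcal F}(\epsilon)\log N_{\mathcal V}(\epsilon)}{K}\right).\tag{5}$$
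Thus accuracy $\eta$ is reached after $\tilde O(H^2d\log N_{\mathcal F}(\epsilon)/\eta^2)$ episodes, plus a term of order $1/\eta$.

The $1/K$ term is also present in the original analysis. Substituting Lemma B.5 of Zhang et al. (2024) into the proof of their Lemma A.8 contributes a term of order $H^2(\beta^E)^2\gamma^2d$ to the sum over episodes, which is absorbed there into $O(\sqrt K)$. After division by $K$, it matches the second term of (4).

The remaining results are not used in the proof above. The first shows that the algorithm need not be modified at all. It uses the freedom to choose $\lambda$, which the original theorem leaves unspecified.

**Proposition 5.3.** Let $\beta^E\ge\sqrt2\rho$, $\lambda=(CL\beta^E)^2$ and $\beta^P=2CL\beta^E$. Then the clipping of $r_{k,h}$ is never active, and (4) holds with probability at least $1-\delta$ for all admissible $r$, up to a factor depending only on $C$ and $L$. For $\beta^E=\sqrt2\rho$, both radii are $\tilde O(\sqrt{H\log N_{\mathcal F}(\epsilon)})$.

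The next shows that the original bound has to be read as a leading-order statement.

**Proposition 5.4.** With the parameters of Corollary 5.2 or Proposition 5.3, there are instances with $n$ states, and values $K=K(n)$, for which the first term of (5) is $\tilde O(n^{-1/4})$ but $\mathrm{Gap}(r)\ge1/2$ surely for some admissible $r$.

Finally, the rate does not depend on the strength of Assumption 3.1. Consider the *shifted variant* of GFA-RFE, which leaves $r_{k,h}$ unclipped and computes $\mathrm{Fit}_{k,h}(r,V)$ over $r+\mathcal F_h$. Known rewards are handled in this way by Wang et al. (2020) and J. Chen et al. (2022).

**Theorem 5.5.** Assume only that $\mathbb P_hV\in\mathcal F_h$ for all $h$ and all $V:\mathcal S\to[0,1]$. Let $\lambda=1$ and $\epsilon=1/(HK)$. Let $\beta^E=\beta^P=\beta=\tilde O(\sqrt{H\log N_{\mathcal F}(\epsilon)})$ be given by (10) below. Suppose that $\gamma^2\ge\max\{1,\log N_{\mathcal F}(\epsilon),\log N'\}$, where $N'$ bounds the $\epsilon$-covering numbers of the classes
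$$\mathcal V'_h=\big\{\max_a\min\{1,f+f'+c\beta b\}:\ f,f'\in\mathcal F_h,\ b\in\mathcal B,\ c\in\{1,3\}\big\}.$$
Then, with probability at least $1-\delta$, the shifted variant satisfies (4) for all admissible $r$ with $r_h\in\mathcal F_h$ for every $h$.

Here $\log N'$ may be much larger than $\log N_{\mathcal F}$, as in linear MDPs, and it enters only the $1/K$ term.

## 6 Conclusion

The guarantee for GFA-RFE rests on two properties of the exploration value. It dominates the planning error for every reward, and it controls the estimated variance in the regression weights. The first property reduces the analysis to one episode, and the second closes the recursion within that episode.

## A Proof of Theorem 5.1 and Corollary 5.2

### A.1 The High Probability Event

One event controls every regression in both phases.

**Lemma A.1.** With probability at least $1-\delta/2$, for all $k\in[K+1]$, $h\in[H]$, $r:\mathcal Z\to[0,1]$ and $V:\mathcal S\to[0,1]$,
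$$\|\mathrm{Fit}_{k,h}(r,V)-r-\mathbb P_hV\|_{k,h}\le\rho.$$

Call this event $\mathcal E$. On $\mathcal E$, (1) bounds each regression error pointwise by $\beta^PD_{k,h}\le\beta^ED_{k,h}$. Therefore
$$\min\{1,\ \mathbb P_hV_{k,h+1}+2\beta^ED_{k,h}\}\le Q_{k,h}\le\mathbb P_hV_{k,h+1}+4\beta^E\overline D_{k,h},\tag{6}$$
$$\min\{1,\ r_h+\mathbb P_h\hat V_{h+1}\}\le\hat Q_h\le r_h+\mathbb P_h\hat V_{h+1}+2\beta^P\overline D_{K+1,h}.\tag{7}$$
For the lower bound in (6), note that $Q_{k,h}=1$ wherever $r_{k,h}$ is clipped. Elsewhere $r_{k,h}$ is at least the regression error, so $\hat f_{k,h}\ge\mathbb P_hV_{k,h+1}$. The other three bounds follow by substitution.

### A.2 Proof of Theorems

Two more lemmas are needed. The first compares planning with an arbitrary exploration episode.

**Lemma A.2.** If (6) and (7) hold, then for all $k\in[K]$ and $h\in[H]$,
$$V_h^*(\cdot;r)\le\hat V_h\le V_h^\pi(\cdot;r)+CV_{k,h}.$$

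The second bounds the exploration value of an episode by the uncertainty it is expected to meet. Let $\mathbb E_k$ denote expectation given the first $k-1$ episodes, and put
$$Y_k=\frac1H\sum_{h=1}^Hu_{k,h}\in[0,1],\qquad m_k=\mathbb E_kY_k.$$

**Lemma A.3.** If the upper bound in (6) holds at all stages of episode $k$, then
$$\mathbb E_{s\sim\mu}V_{k,1}(s)\le8C\beta^E\sqrt{Hm_k}+64C^2H^2(\beta^E)^2\gamma^2m_k.$$

*Proof of Theorem 5.1.* Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E_ke^{-Y_k}\le e^{-m_k/2}$. Hence $\mathbb E\exp\sum_{k\le K}(m_k/2-Y_k)\le1$. By Definition 3.2, $\sum_{k\le K}Y_k\le\dim_{\alpha,K}(\mathcal F)$ surely. Markov's inequality therefore gives $\sum_{k\le K}m_k\le2d_\delta$ with probability at least $1-\delta/2$.

On the intersection of this event with $\mathcal E$, choose $k$ with $m_k\le2d_\delta/K$. Lemma A.2 gives $\mathrm{Gap}(r)\le C\,\mathbb E_{s\sim\mu}V_{k,1}(s)$ for every admissible $r$, and Lemma A.3 yields (4). ∎

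*Proof of Corollary 5.2.* By Remark 3.4(a), $\gamma^2\ge\log2$, and both $\sqrt{\lambda+\rho^2}$ and $\sqrt{H\log N_{\mathcal V}(\epsilon)}$ are $\tilde O(\sqrt{H\log N_{\mathcal F}(\epsilon)})$. Also $N_{\mathcal V}(\epsilon)\ge N_{\mathcal F}(\epsilon)$, so radii of the stated orders exist. By Remark 3.4(b), $d_\delta=\tilde O(d)$. Substituting into (4) gives (5). ∎

## B Proof of Lemmas in Appendix A

*Proof of Lemma A.1.* Fix $h$ and write $z_i,w_i$ for $z_{i,h},w_{i,h}$. For $g\in\mathcal F_h-\mathcal F_h$ and $V:\mathcal S\to[0,1]$, define
$$\xi_i(V)=V(s_{h+1}^i)-\mathbb P_hV(z_i),\qquad M_k(g,V)=\sum_{i<k}w_i\big(4g(z_i)\xi_i(V)-g(z_i)^2\big).$$

First let $g$ and $V$ be fixed. The point $z_i$ and the weight $w_i\le H$ are determined before $s_{h+1}^i$ is drawn. Given that history, $\xi_i(V)$ is centered and lies in an interval of length one. Lemma D.1 with $t=2w_ig(z_i)/H$ shows that $\exp(M_k(g,V)/(2H))$ is a supermartingale, because $t^2/8\le w_ig(z_i)^2/(2H)$.

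Next let $N=N_{\mathcal F}(1/K)$. The class $\mathcal F_h-\mathcal F_h$ has a $(2/K)$-cover of size at most $N^2$. Every $V:\mathcal S\to[0,1]$, viewed as a function on $\mathcal Z$, belongs to $\mathcal F_h$. Fixing an action in the cover of $\mathcal F_h$ and clipping at $1$ therefore gives a $(1/K)$-cover of all such $V$, of size at most $N$.

Apply Lemma D.2 with a union bound over the at most $HN^3$ choices of a stage and a pair from these covers. Rounding $(g,V)$ to the covers moves each of $g(z_i)$ and $\xi_i(V)$ by at most $2/K$. Since $|g|\le L$ and $|\xi_i|\le1$, it moves $M_k$ by at most $H(8+12L)\le20LH$. Thus, with probability at least $1-\delta/2$, we have $M_k(g,V)\le\rho^2$ for all $h,k,g,V$.

Finally take $g=\mathrm{Fit}_{k,h}(r,V)-r-\mathbb P_hV$. The loss of the fit is at most that of $r+\mathbb P_hV\in\mathcal F_h$. Expanding the squares gives $\|g\|_{k,h}^2\le2\sum_{i<k}w_ig(z_i)\xi_i(V)$, which is equivalent to
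$$\|g\|_{k,h}^2\le M_k(g,V).\tag{8}$$
The right side is at most $\rho^2$. ∎

*Proof of Lemma A.2.* Both inequalities are trivial at stage $H+1$. Assume them at stage $h+1$. By (7),
$$\hat Q_h\ge\min\{1,\ r_h+\mathbb P_hV_{h+1}^*\}=Q_h^*,$$
which gives the first. For the second, fix $s$ and let $z=(s,\pi_h(s))$. Then
$$\begin{aligned}
\hat V_h(s)-V_h^\pi(s)&\le\min\big\{1,\ \mathbb P_h(\hat V_{h+1}-V_{h+1}^\pi)(z)+2\beta^P\overline D_{K+1,h}(z)\big\}\\
&\le\min\big\{1,\ C\,\mathbb P_hV_{k,h+1}(z)+2C\beta^PD_{k,h}(z)\big\}\\
&\le CQ_{k,h}(z)\le CV_{k,h}(s).
\end{aligned}$$
The first line uses (7) and $\hat V_h\le1$. The second uses the induction hypothesis and $\overline D_{K+1,h}\le CD_{k,h}$. The third uses $\beta^P\le\beta^E$ and (6). ∎

*Proof of Lemma A.3.* The hypothesis depends only on the first $k-1$ episodes, so we condition on them. Abbreviate
$$\beta=\beta^E,\qquad u_h=u_{k,h},\qquad \overline D=\overline D_{k,h}(z_{k,h}),\qquad x_h=V_{k,h}(s_h^k)=Q_{k,h}(z_{k,h}).$$
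Note that $\beta\ge1$. We claim that
$$x_h\le\mathbb P_hV_{k,h+1}(z_{k,h})+\frac{x_h}{2H}+4C\beta\sqrt{\frac{u_h}H}+32C^2H\beta^2\gamma^2u_h.\tag{9}$$

If $u_h=1$, this holds because $x_h\le1$. Otherwise $\overline D\le C\bar\sigma_{k,h}\sqrt{u_h}$, and by (6) it suffices to bound $4\beta\overline D$ by the last three terms of (9). There is one case for each entry of the maximum in (3).

- If $\bar\sigma_{k,h}^2=1/H$, then $4\beta\overline D\le4C\beta\sqrt{u_h/H}$.
- If $\bar\sigma_{k,h}^2=4\gamma^2\min\{\hat f_{k,h}(z_{k,h}),1\}$, then $\bar\sigma_{k,h}^2\le4\gamma^2x_h$ by the definition of $Q_{k,h}$. The AM–GM inequality gives
$$4\beta\overline D\le8C\beta\gamma\sqrt{x_hu_h}\le\frac{x_h}{2H}+32C^2H\beta^2\gamma^2u_h.$$
- If $\bar\sigma_{k,h}^2=\gamma^2\overline D$, then $\overline D\le C^2\gamma^2u_h$, so $4\beta\overline D$ is at most the last term of (9).

This proves (9). Now take $\mathbb E_k$, which turns the first term on the right into $\mathbb E_kx_{h+1}$. Move $x_h/(2H)$ to the left and iterate over $h$. Since $x_{H+1}=0$ and $(1-\frac1{2H})^{-H}\le2$,
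$$\mathbb E_kx_1\le2\sum_{h=1}^H\mathbb E_k\Big[4C\beta\sqrt{u_h/H}+32C^2H\beta^2\gamma^2u_h\Big].$$
The lemma follows from $\sum_h\mathbb E_ku_h=Hm_k$ and Jensen's inequality $\sum_h\mathbb E_k\sqrt{u_h}\le H\sqrt{m_k}$. ∎

This completes the proof of the main theorem.

## C Proof of the Remaining Results in Section 5

*Proof of Proposition 5.3.* We have $\beta^E\overline D_{k,h}\le\beta^ECL/\sqrt\lambda=1$, so no clipping occurs. Lemma A.1 holds for every choice of radii, and we work on $\mathcal E$. Since $\beta^P\ge\max\{\beta^E,\sqrt{\lambda+\rho^2}\}$, (7) holds, and so does the upper bound in (6) with $\beta^P$ in place of $\beta^E$. Lemma A.3 applies with the same replacement.

Fix $z$ and let $W=W_{k,h}(z)$.

- If $W\ge\lambda$, then by (2) the regression error at $z$ is at most $\rho/\sqrt W\le\sqrt2\rho D_{k,h}(z)\le\beta^ED_{k,h}(z)$. Hence the lower bound in (6) holds at $z$.
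- If $W<\lambda$, then (2) gives $Q_{k,h}(z)\ge\min\{1,2\beta^E/\sqrt{2\lambda}\}\ge1/(CL)$.

With $\kappa=2C^2L$, both cases give
$$\min\{1,\ \kappa\,\mathbb P_hV_{k,h+1}+2C\beta^PD_{k,h}\}\le\kappa Q_{k,h}.$$
The induction in Lemma A.2 therefore yields $V_h^*\le\hat V_h\le V_h^\pi+\kappa V_{k,h}$. The proof of Theorem 5.1 now gives (4) up to the stated factor. ∎

*Proof of Proposition 5.4.* Take $H=1$, $n\ge4$ states, uniform $\mu$ and $\mathcal A=\{1,2\}$, with ties broken toward action $1$. Let $\mathcal F_1=[0,4]^{\mathcal Z}$, which also satisfies the original second-moment assumption. Let $\overline D=D$ and $K=\lfloor n^{5/2}/2\rfloor$.

Here $D_{k,1}(z)^{-2}=W_{k,1}(z)+\lambda/16$. Using $\min\{1,x\}\le2\log(1+x)$ and telescoping at each pair gives $\dim_{\alpha,K}(\mathcal F)\le4n\log(1+16K)$. Also $\log N_{\mathcal F}(\epsilon)=\tilde O(n)$. The first term of (5) is thus $\tilde O(n^{-1/4})$.

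Let $y=1/D_{k,1}(z)$, which starts at $\sqrt\lambda/4\le\beta^P/4$. By (3), a visit to $z$ increases $y^2$ by at most $y/\gamma^2$, and hence increases $y$ by at most $1/(2\gamma^2)$. Remark 3.4(a) gives $\gamma^2=\log N_{\mathcal V}(\epsilon)\ge n$ and $\beta^P\ge\rho\ge\sqrt n$. A pair visited at most $n^{3/2}$ times therefore ends with $y\le\beta^P$, so $\hat Q_1(z)=1$.

At least half of the states are visited at most $n^{3/2}$ times, and $\pi$ chooses action $1$ in each of them. The reward $r_1(s,a)=\mathbf 1\{a=2\}$ then has $\mathrm{Gap}(r)\ge1/2$. ∎

*Proof of Theorem 5.5.* Lemmas A.2 and A.3 use completeness only through (6) and (7), so it suffices to establish these with probability $1-\delta/2$. We split each value function into a reference function and a small remainder, as in Azar et al. (2017), Agarwal et al. (2023) and the planning analysis of Zhang et al. (2024). Here the split serves both phases.

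Keep the notation of the proof of Lemma A.1, but let $N=N_{\mathcal F}(\epsilon)$ and $J=\lceil\sqrt{1+L^2HK}\rceil$. Set
$$A=2H\log\frac{4HN^4}\delta+28L,\qquad \iota=C+20+\log\frac{4HJ}\delta,\qquad \beta^2=2+2A+64\iota^2.\tag{10}$$

Since $0\in\mathcal F_h$, all value functions computed at stage $h$ lie in $\mathcal V'_h$. The reference class
$$\mathcal V_h^\circ=\{\max_a\min\{1,f+f'\}:f,f'\in\mathcal F_h\}$$
contains $0$ and every relevant $V_h^*(\cdot;r)$. It has a $2\epsilon$-cover of size at most $N^2$. At stage $H+1$, let both classes be $\{0\}$.

**Step 1: two uniform bounds.** Repeat the supermartingale argument of Lemma A.1 with $N^4$ pairs per stage and rounding error $(8+20L)HK\epsilon\le28L$. With probability at least $1-\delta/4$,
$$M_k(g,V^\circ)\le A\quad\text{for all }h,\ k,\ g\in\mathcal F_h-\mathcal F_h,\ V^\circ\in\mathcal V_{h+1}^\circ.\tag{11}$$

Next let $j\in[J]$, and let $\Delta\in\mathcal V'_{h+1}-\mathcal V_{h+1}^\circ$ take values in $[0,1]$. Let $\psi_i$ be $\gamma^2w_ig(z_i)/j$ clipped to $[-1,1]$, and put
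$$G_k=\sum_{i<k}\big(\psi_i\xi_i(\Delta)-\psi_i^2\,\mathbb P_h\Delta(z_i)\big).$$
The conditional variance of $\xi_i(\Delta)$ is at most $\mathbb P_h\Delta(z_i)$, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence $e^{G_k}$ is a supermartingale for each fixed $g$, $j$ and $[0,1]$-valued $\Delta$.

Round $g$ within $2\epsilon$, and round $\Delta$ within $3\epsilon$ to one of at most $N'N^2$ functions with values in $[0,1]$. This moves $G_k$ by at most $K(6\gamma^2H\epsilon+9\epsilon)\le15\gamma^2$. By Lemma D.2, with probability at least $1-\delta/4$, all $h,k,g,\Delta,j$ satisfy
$$G_k\le\log\frac{4HJN^4N'}\delta+15\gamma^2\le\gamma^2(\iota-C).\tag{12}$$

**Step 2: induction over the regressions.** Assume (11) and (12), and fix a planning reward. Consider the regression at $(k,h)$, where $k=K+1$ means planning. Let $V$ be its next-stage value function, let $g\in\mathcal F_h-\mathcal F_h$ be its error, and put $R^2=1+\|g\|_{k,h}^2$. We prove $R\le\beta$ in the order in which the regressions are computed. By (1), this gives (6) or (7) at $(k,h)$. In exploration it also gives $\hat f_{k,h}\ge\mathbb P_hV_{k,h+1}$, since $r_{k,h}$ is unclipped.

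Let $V^\circ=0$ in exploration and $V^\circ=V_{h+1}^*$ in planning, and set $\Delta=V-V^\circ$. Then
$$0\le\Delta\le2CV_{i,h+1}\qquad\text{for all }i<k.$$
In planning, this follows from Lemma A.2 at stage $h+1$, which uses (7) only at stages above $h$. In exploration, it follows from (6) by backward induction over $h'>h$:
$$Q_{k,h'}\le\min\{1,\ 2C\,\mathbb P_{h'}V_{i,h'+1}+4C\beta D_{i,h'}\}\le2CQ_{i,h'}.$$

Since $\hat f_{i,h}\ge\mathbb P_hV_{i,h+1}$, the second entry of (3) gives $w_i\mathbb P_h\Delta(z_i)\le C/(2\gamma^2)$. The third entry and (1) give $\gamma^2w_i|g(z_i)|\le R$. So for $j=\lceil R\rceil\le J$, no $\psi_i$ is clipped, and $\sum_{i<k}\psi_i^2\,\mathbb P_h\Delta(z_i)\le C\gamma^2/2$. Now (12) yields
$$\sum_{i<k}w_ig(z_i)\xi_i(\Delta)\le\iota j\le2\iota R.$$
Inequality (8) still holds, because $r+\mathbb P_hV\in r+\mathcal F_h$. Together with (11), it gives
$$R^2\le1+A+8\iota R\le1+A+R^2/2+32\iota^2.$$
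Hence $R\le\beta$. ∎

## D Auxiliary Lemmas

**Lemma D.1** (Hoeffding, 1963). If $X$ has mean zero and lies in an interval of length one, then $\mathbb Ee^{tX}\le e^{t^2/8}$ for every real $t$.

**Lemma D.2** (Ville, 1939). If $(X_k)_{k\ge1}$ is a nonnegative supermartingale with $X_1=1$, then $\Pr(\sup_kX_k\ge1/p)\le p$ for every $p\in(0,1)$.
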